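\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pn}[1]{\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\title{On the Movement of PageRank under Random Edge Arrival:\\ A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}
Bahmani, Chowdhury, and Goel maintain PageRank on $n$ nodes, while $m$ edges arrive in random order, with $O(\frac{nR}{\epsilon^2}\ln m)$ work. Here $R$ is the number of stored walks per node and $\epsilon$ is the teleport probability. Lofgren showed that this bound fails for an adversarial order. We determine, up to logarithmic factors, how much stability a random order provides: in every directed graph, the logarithm of each node's PageRank has expected total variation $\tilde O(1/\sqrt\epsilon)$. It follows that $\tilde O(n/\sqrt\epsilon)$ expected changes to the output keep all estimates within a constant factor at all times. It also follows that total running time $\tilde O((n+m)/\sqrt\epsilon)$ gives small constant \emph{expected} logarithmic error for each node at each time, if $m$ is known and edges arrive at independent uniform times on a visible clock. For small $\epsilon$ and $n\ge\epsilon^{-3/2}\ln(1/\epsilon)$, we construct sparse multigraphs on which both bounds are optimal, up to logarithmic factors, among algorithms that store their estimates explicitly.

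\section{Introduction}
PageRank is the distribution of the last node of a random walk that starts at a uniform node and stops with probability $\epsilon$ before each step. The Monte Carlo method of \cite{bcg} stores $R$ walks per node and reroutes them as edges arrive. In a random order, the $t$th edge reroutes a given walk with probability at most $\frac1{\epsilon t}$, and a rerouting costs $\frac1\epsilon$ steps on average. Push methods have also been analyzed under random arrival \cite{omk,zlg}.

Lofgren \cite{lofgren} showed that the order matters. He funnels many walks into a tree whose edges arrive depth-first, and this forces polynomially many reroutings per walk. The cause is that PageRank itself keeps moving. Jayaram et al.\ \cite{jlmos} proved that, under an adversarial order, every explicit constant-factor approximation can be forced to change $n^{2-c}$ times, for any constant $c>0$.

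These results lead us to ask how far PageRank can move when the adversary chooses only the graph. Counting reroutings gives $O(\frac1\epsilon\ln m)$ in the $\ell_1$ norm. We show that the true exponent of $\frac1\epsilon$ is $\frac12$, for the relative movement of each single node. For the lower bound, we keep Lofgren's funnel and replace his tree by a graph that measures the time and does its own switching. The upper bound is our main result. Its difficulty is that one edge can open a trap in which the walk used to circle for a long time. We control such edges with an inequality for absorbing Markov chains (Lemma~\ref{lem:escape}), which needs no reversibility.

On sparse graphs, the resulting algorithm lowers the dependence on $\epsilon$ from $\epsilon^{-2}$ to the optimal $\epsilon^{-1/2}$. Up to logarithmic factors, this is less than the $n/\epsilon$ steps needed to sample one walk per node a single time.

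The results have limits. The fast algorithm is accurate in expectation for each node and time. For simultaneous accuracy at all nodes and times, we settle the number of output changes but not the running time. Our running time improves on \cite{bcg} only when $\epsilon^{-3/2}$ exceeds $1+m/n$ by a polylogarithmic factor. Finally, as in \cite{jlmos}, we allow parallel edges and treat a node of outdegree $0$ as having a loop, whereas \cite{lofgren} sends the walk back to its start.

\section{Result and Theory}
Let $G$ be a directed graph with $n$ nodes and $m\ge1$ edges, with loops and parallel edges allowed. Let $0<\epsilon<1$ and $L=\ln(3nm/\epsilon)$. The \emph{walk} starts at a uniform node. At each node it stops with probability $\epsilon$. Otherwise it follows a uniform out-edge, or stays in place if there is none. The PageRank $\pi(z)$ is the probability that it stops at $z$, so $\epsilon/n\le\pi(z)\le1$.

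We generate the random order by giving each edge an independent uniform arrival time in $[0,1]$. Let $G_s$ be the graph at time $s$, and let $\pi_s$ be its PageRank. The \emph{movement} of $z$ during a time interval is the sum of the absolute jumps of $\ln\pi_s(z)$ in that interval. Over $[0,1]$ it depends only on the order. An algorithm is \emph{$\delta$-accurate} if it stores an array $\tilde\pi_s$ with
\[ \E\,\bigl|\ln\tilde\pi_s(z)-\ln\pi_s(z)\bigr|\le\delta\qquad\text{for every $s$ and $z$.} \]
Constants in $O(\cdot)$ are absolute, $\tilde O$ hides powers of $\ln(3nm/(\epsilon\delta))$, and $x_+=\max(x,0)$. We begin with the construction.

\begin{thm}\label{thm:lower}
Let $\epsilon$ be sufficiently small and $n\ge\epsilon^{-3/2}\ln(1/\epsilon)$. There is a multigraph with $n$ nodes and $O(n)$ edges in which $\Omega(n)$ nodes have expected movement $\Omega(1/\sqrt{\epsilon\ln(1/\epsilon)})$. On this graph, the expected number of array entries written by any $\frac1{100}$-accurate algorithm is
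\[ \Omega\pn{\frac{n}{\sqrt{\epsilon\ln(1/\epsilon)}}}. \]
\end{thm}
For instance, with $\epsilon=n^{-1/2}$ even a random order forces $n^{1/4-o(1)}$ work per edge.

\begin{proof}
Let $B=\lceil32\ln(1/\epsilon)\rceil$ and $k=\lfloor c/\sqrt{\epsilon B}\rfloor$, where $c$ is a small constant. A \emph{coin} has two nodes $a,a'$. The entry node $a$ has one edge to an exit called heads and $B$ edges to $a'$. The node $a'$ has $B^2$ edges to $a$ and $B$ edges to an exit called tails. Let $N_1,N_2,N_3$ count the edges of these three bundles that are present at time $s\ge\frac12$. Call the coin good if at least a quarter of each bundle is present. By a Chernoff bound, this fails with probability at most $3e^{-B/16}\le3\epsilon^2$.

Ignore stopping for the moment. The walk leaves a good coin in $O(B)$ expected steps. If the heads edge is present, it leaves by heads with probability
\[ \pn{1+\frac{N_1N_3}{N_2+N_3}}^{-1}. \]
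Let $p(s)$ be the probability, over the graph and the walk, that a coin is good and gives heads. This is a polynomial in $s$, and it tends to $s/(1+s)$ as $B\to\infty$. So $p(1)-p(\frac12)\ge\frac17$.

Take a coin $(i,j)$ for each $0\le i<k^2$ and each residue $j$ modulo $100k$. Its heads exit is the entry of $(i+1,j+1)$, and its tails exit is the entry of $(i+1,j)$. The entry of $(k^2,j)$ means a hub $c_0$ if $0\le j<50k$, and a hub $c_1$ otherwise. The coins have $O(k^3B^2)=o(n)$ nodes and edges. Divide the other nodes into three groups of size $N$, leaving at most two isolated. Each node of the first group has an edge to the entry of $(0,0)$. The other two groups are the leaves of $c_0$ and of $c_1$, and each hub has one edge to each of its leaves.

By continuity, there are $\Omega(k)$ increasing times in $[\frac12,1]$ at which $k^2p(s)$ is alternately $25k$ and $75k$ modulo $100k$. Say that these times favor $c_0$ and $c_1$ respectively, and fix one of them. A walk from $(0,0)$ meets $k^2$ independent coins. It meets a bad coin or stops early with probability at most $3k^2\epsilon^2+O(\epsilon Bk^2)$. Otherwise its number of heads agrees with a $\mathrm{Binomial}(k^2,p(s))$ variable. By Chebyshev's inequality, this variable is $25k$ or more from its mean with probability at most $0.0004$. So for small $c$ the walk reaches the favored hub with probability at least $0.999$.

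By Markov's inequality, with probability at least $0.99$ the graph $G_s$ sends such a walk to the favored hub with probability at least $0.9$. With probability $1-o(1)$, each of the three groups has $(s+o(1))N$ of its edges. Under these events, a leaf $z$ whose edge is present has $n\pi_s(z)\ge1.8$ if its hub is favored, and $n\pi_s(z)\le1.2$ if not.

Fix a leaf and two consecutive chosen times. With probability at least $0.47$, its edge arrives before time $\frac12$ and the events above hold at both times. Then $\ln\pi_s(z)$ changes by more than $0.4$. A $\frac1{100}$-accurate estimate has error at least $0.2$ at one of the two times with probability at most $0.1$. So it is rewritten in between with probability at least $0.37$. Summing over times and leaves proves both claims.
\end{proof}

No graph does much worse than this one, at any of its nodes.

\begin{thm}\label{thm:upper}
For every graph, every node $z$ and all $0<s_1<s_2\le1$, the expected movement of $z$ during $[s_1,s_2]$ is
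\[ O\pn{\frac{L^7}{\sqrt\epsilon}\int_{s_1}^{s_2}\frac{ds}{s\sqrt{1-s}}}. \]
Its expected movement during $[0,1]$ is $O(L^8/\sqrt\epsilon)$.
\end{thm}

We will bound the relative drop in $\pi(z)$ caused by an edge by the geometric mean of two quantities. The first sums, over absent edges, to about the length of the walk. The second sums, over present edges, to a power of $L$. Proving the second fact takes three lemmas.

The first two concern a Markov chain $X_0,X_1,\dots$ on $V\cup\{\dagger\}$, where $|V|\le n$ and $\dagger$ is absorbing. Let $Q$ be its transition matrix. For $u\in V$, let $\rho(x,u)$ be the probability that the chain started at $x$ never visits $u$. Thus $\rho(u,u)=0$ and $\rho(\dagger,u)=1$. Let $b(u)=\sum_xQ(u,x)\rho(x,u)$ be the probability of never returning to $u$, and assume that $b(u)\ge\epsilon$ for all $u\in V$. We use three elementary facts.
\begin{enumerate}
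\item[(F1)] From $x$, the expected number of visits to $u$ is $(1-\rho(x,u))/b(u)$. Hence the expected number before a stopping time $\sigma$ is
\[ \bigl(\E\rho(X_\sigma,u)-\rho(x,u)\bigr)/b(u). \]
Also, the expected absorption time from any state is at most $n/\epsilon$.
\item[(F2)] The process $\rho(X_t,u)$, stopped on reaching $u$, is a martingale. So from $x$ the chain reaches $\{\rho(\cdot,u)\ge r\}$ before $u$ with probability at most $\rho(x,u)/r$.
\item[(F3)] By the Markov property, $\rho$ obeys the triangle inequality. The function $D(x,u)=\rho(x,u)+\rho(u,x)$ is a metric on $V$, with $b(u)\le D(x,u)\le2$ for $x\ne u$.
\end{enumerate}

Let $K=\Theta(L^3)$ be a power of two and let $A=\Theta(KL)$, both with sufficiently large constants. For distinct $x,u\in V$, write $x\succ u$ if $\rho(x,u)\le D(x,u)/A$. This says that missing $u$ from $x$ is far less likely than missing $x$ from $u$. A visit to $X_i\in V$ is \emph{pending} at time $t\ge i$ if $X_j\succ X_i$ for all $i<j\le t$. It is \emph{resolved} at the first time it is not pending. Visits that are pending together have distinct states, so we also speak of pending states, ordered by their visit times.

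If $u,w,x$ are pending in this order, then $(1-\frac1A)D(u,w)\le\rho(u,x)+\rho(x,w)\le D(u,x)+\frac1A(D(u,x)+D(u,w))$. Therefore
\begin{equation}\label{eq:mono}
D(u,x)\ge D(u,w)/2 .
\end{equation}
The first lemma says that pending states pack like points on a line.

\begin{lem}\label{lem:pack}
With probability at least $1-e^{-10L}$, the following holds at all times. For every power of two $\beta\in(\epsilon/2,1]$ and every $\Lambda\ge\beta$, any set of pending states with pairwise distances in $[\beta,\Lambda]$ has size $O(L^2\Lambda/\beta)$.
\end{lem}

\begin{proof}
Call the powers of two in $[\epsilon/4,2]$ \emph{scales}. We may assume that $\Lambda$ is a scale. Fix $o\in V$. An \emph{excursion} is a finite path in $V$ that starts at $o$ and does not revisit it. The weight of a path is the product of its transition probabilities. For an excursion, let $S$ list, in order, the states $u$ that are pending at its end and satisfy $u\succ o$ and $D(o,u)\le\Lambda$.

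For a scale $\theta\le\Lambda$, call $u\in S$ \emph{$\theta$-linked} if every later $w\in S$ has a \emph{link}. A link for $w$ is a member $w'$ of $S$, earlier than $w$ but not earlier than $u$, such that
\[ D(u,w)\le K\max(\theta,D(u,w')). \]
Steps 1 and 2 prove the following claim. With probability at least $1-e^{-10L}$, for all $o,\Lambda,\theta$ and all excursions that occur as segments of $X$, the $\theta$-linked states are covered by $O(L^2\Lambda/\theta)$ open balls of radius $\theta$. The constant does not depend on $K$.

\emph{Step 1: returning to a linked state.} Let
\[ Z(u)=\{\dagger\}\cup\{y\in V: u\succ y,\ D(y,u)\ge\theta\}. \]
Suppose that $u$ is $\theta$-linked and $x\in S$ is later than $u$. We show that, for a fresh chain started at $x$,
\begin{equation}\label{eq:visits}
\E[\text{visits to $u$ before hitting $Z(u)$}]\ge\frac{\theta}{4b(u)}.
\end{equation}
Put $w_0=x$, and let $w_{j+1}$ be the earliest link for $w_j$, until $u$ is reached. Since $w_{j+2}$ is not a link for $w_j$, we have $D(u,w_j)>K\max(\theta,D(u,w_{j+2}))$. So the sequence has $O(L)$ terms.

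Consider consecutive terms $w,w'$, and put $\mu=\max(\theta,D(u,w'))$. As $w\succ w'$, we have $\rho(w,w')\le(K+1)\mu/A$. For $y\in Z(u)\cap V$, the triangle inequality gives
\begin{align*}
\rho(y,w')&\ge\max\bigl(\rho(y,u)-\rho(w',u),\ \rho(u,w')-\rho(u,y)\bigr)\\
&\ge(1-2/A)\max\bigl(D(y,u),D(u,w')\bigr)\ge\mu/2 .
\end{align*}
Also $\rho(\dagger,w')=1\ge\mu/2$. By (F2), the chain from $w$ hits $Z(u)$ before $w'$ with probability at most $4K/A$. By the choice of $A$, the chain from $x$ therefore reaches $u$ before $Z(u)$ with probability at least $\frac12$. The case $w'=u$ shows that $\rho(\cdot,u)\ge\theta/2$ on $Z(u)$. Now (F1) gives \eqref{eq:visits}.

\emph{Step 2: covering the linked states.} One ball covers the states with $D(o,u)<\theta$. Except with probability $n^2e^{-20L}$, no state $u$ with $1-\rho(o,u)<e^{-20L}$ is visited after $o$, for any $o$. Divide the remaining states into $O(L)$ classes, on each of which $1-\rho(o,u)$ varies by a factor of at most $2$. Fix a class.

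Scan $S$ backward. \emph{Mark} each $\theta$-linked state of the class that is at distance at least $\theta$ from all states marked so far, placing the mark on its pending visit. The balls around marked states cover the linked states of the class. Whether a position is marked depends only on the path from that position onward.

The total weight $N(x)$ of the excursions ending at $x\ne o$ is $b(o)(1-\rho(o,x))/b(x)$. This follows from (F1) by splitting at the last visit to $o$. Fix a final segment $\eta$ whose first position is marked and has state $x$. Choose an excursion ending in $\eta$ with probability proportional to its weight. Call a path $\xi$ \emph{useful} if it has at least one step, avoids $o$, ends at $x$, and has its first position marked when it is followed by $\eta$. Let $c(u)$ be the total weight of the useful paths starting at $u$. The expected number of marks before $\eta$ is
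\begin{equation}\label{eq:marks}
\sum_u\frac{N(u)c(u)}{N(x)}\le2b(x)\sum_u\frac{c(u)}{b(u)}.
\end{equation}

To bound this sum, run a fresh chain $X'$ from $x$. Count the pairs $(i,t)$ such that $X'_i,\dots,X'_t$ is useful and $Z(X'_i)$ is not hit before time $i$. By \eqref{eq:visits} and the Markov property, the expected count is at least $\frac\theta4\sum_uc(u)/b(u)$.

Each $t$ occurs in at most one pair. Indeed, if $i<j$ both begin useful paths ending at time $t$, then both positions are marked in the longer one. So $X'_i\in Z(X'_j)$, which excludes $(j,t)$. Moreover $o\in Z(X'_i)$, so the time $t$ of a pair is a visit to $x$ before any visit to $o$. By (F1), the expected number of such visits is at most $D(o,x)/b(x)\le\Lambda/b(x)$. Hence \eqref{eq:marks} is at most $8\Lambda/\theta$.

Let $k=\lceil16\Lambda/\theta\rceil$. By Markov's inequality, given the segment from any mark onward, there are $k$ further marks with probability at most $\frac12$. So the excursions with more than $jk$ marks have total weight at most $2^{-j}\sum_xN(x)\le2^{-j}n/\epsilon$. The chain $X$ visits $o$ at most $1/\epsilon$ times in expectation. Taking $j=\Theta(L)$ and a union bound over $o,\Lambda,\theta$ and the classes proves the claim.

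\emph{Step 3: induction on the scale.} Fix $\beta$ and a trajectory satisfying the claim. Consider sets of simultaneously pending states, with pairwise distances at least $\beta$, that lie within distance $\Lambda$ of their earliest member $o$. Let $M(\Lambda)$ be the largest size of such a set. Its members other than $o$ lie in the list $S$ of the current excursion from $o$, and all of them are $\Lambda$-linked.

By the claim, $O(L^2\Lambda/\beta)$ members are $\frac\beta2$-linked. Every other member $u\neq o$ has a \emph{type} $\theta\ge\beta$, meaning that it is $\theta$-linked but not $\frac\theta2$-linked. Thus some later $w\in S$ satisfies
\[ K\max(\theta/2,\mu)<D(u,w)\le K\max(\theta,\mu), \]
where $\mu$ is the largest distance from $u$ to a member of $S$ from $u$ up to, but excluding, $w$. This forces $\mu<\theta$ and $K\theta/2<D(u,w)\le2\Lambda$. By \eqref{eq:mono}, every member of $S$ after $u$ is at distance less than $\theta$ or more than $K\theta/4$ from $u$.

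The members of type $\theta$ are also $(K\theta/8)$-linked, so $O(L^2\Lambda/(K\theta))$ open balls of radius $K\theta/8$ cover them. Those in one ball are within distance $\theta$ of the earliest among them. Hence, for a constant $C$ independent of $K$,
\[ M(\Lambda)\le\frac{CL^2\Lambda}{\beta}+\sum_{\text{scales }\beta\le\theta<\Lambda}\frac{CL^2\Lambda}{K\theta}M(\theta). \]
There are $O(L)$ scales. By the choice of $K$, induction gives $M(\Lambda)\le2CL^2\Lambda/\beta$.
\end{proof}

The next lemma is the central inequality. Without its denominator it would be a standard bound on quadratic variation. The denominator is tiny for a step into a trap, after which the chain almost surely returns.

\begin{lem}\label{lem:escape}
Let $q(u)$ be the probability that $X$ visits $u$. Let $f\ge1$ be a function on $V\cup\{\dagger\}$ with $Qf\le f$ and $\E\ln f(X_0)\le L$. Then, reading $0/0$ as $0$,
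\[ \sum_{u\in V}q(u)\sum_xQ(u,x)\frac{(1-f(x)/f(u))_+^2}{\rho(x,u)}=O(L^{10}). \]
\end{lem}

\begin{proof}
Start the chain at $x$, and let $Y$ be its first state for which $Y\succ u$ fails. Optional stopping gives $\rho(x,u)=\E\rho(Y,u)$ and $f(x)\ge\E f(Y)$. Either $Y=u$ or $\rho(Y,u)\ge b(u)/A$. By Cauchy--Schwarz,
\[ \frac{(1-f(x)/f(u))_+^2}{\rho(x,u)}\le\E\,\frac{(1-f(Y)/f(u))_+^2}{\rho(Y,u)}. \]
The expected number of visits to $u$ is $q(u)/b(u)$. So the sum in the lemma is at most
\begin{equation}\label{eq:sum}
\E\sum_{i:\,X_i\in V,\ Y_i\ne X_i}\frac{b(X_i)}{\rho(Y_i,X_i)}\pn{1-\frac{f(Y_i)}{f(X_i)}}_+^2,
\end{equation}
where $Y_i$ is the state at which the visit at time $i$ is resolved.

The first factor in each term is at most $A$. The absorption time has mean at most $n/\epsilon$ and second moment at most $2(n/\epsilon)^2$. Thus the terms with $1-f(Y_i)/f(X_i)<\epsilon/n$ contribute $O(A)$, and so does the event that Lemma~\ref{lem:pack} fails. Divide the other visits into $O(L^3)$ classes according to powers of two $\beta,r,y$ with
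\[ b(X_i)\in[\beta,2\beta),\qquad\rho(Y_i,X_i)\in(r/2,r],\qquad1-f(Y_i)/f(X_i)\in[y,2y). \]
Here $r\ge\beta/A$. Fix a class. Each of its visits contributes at most $16y^2\beta/r$.

Cut time into \emph{phases}, starting a new one when $\ln f(X_t)$ differs by at least $y/2$ from its value at the start of the current one. Let $\zeta$ be the factor by which $f$ changes from the start of a phase to the start of the next, or to absorption if there is no next. Given the past, $\E\zeta\le1$, so
\[ \E[-\ln\zeta]\ge\E[\zeta-1-\ln\zeta]\ge\frac{y^2}{12}\Pr[\text{there is a next phase}]. \]
The terms $-\ln\zeta$ telescope. So the expected number of phases after the first is at most $12L/y^2$.

Within a phase, $\ln f$ varies by less than $y$. If a visit of our class to $u$ is resolved in a phase, then $u$ is therefore not visited in that phase. Hence all class visits resolved in one phase were pending just before it began, and none is resolved in the first phase.

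List these visits by resolution time, breaking ties by visit time. The first is a \emph{leader}. A later one is a leader if its state is at distance more than $4Ar$ from the state of the previous leader. By Lemma~\ref{lem:pack}, each leader accounts for $O(L^2Ar/\beta)$ visits.

We claim that a phase has at most two leaders in expectation, given the history up to its start. If $r=1$, it has at most one. Otherwise, let consecutive leaders have states $u,u'$ and be resolved at $Y,Y'$. Then $Y,Y'\in V$, and $D(u,Y)$ and $D(u',Y')$ are less than $Ar$. Since $\Delta=D(u,u')>4Ar$, we have $Y\ne Y'$. So the second visit is still pending when the first is resolved. Thus $Y\succ u'$, and $\rho(Y,u')\le r+\Delta/A$. Now
\[ \Delta\le\rho(u,Y)+\rho(Y,u')+\rho(u',Y')+\rho(Y',u)\le2Ar+r+\Delta/A+\rho(Y',u), \]
which gives $\rho(Y',u)\ge2r$. To produce the next leader, the chain must therefore raise $\rho(\cdot,u)$ from at most $r$ to at least $2r$ without visiting $u$. A leader's resolution time is a stopping time, so by (F2) this has conditional probability at most $\frac12$. The claim follows.

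The class contributes $O(y^2\beta/r)\cdot O(L^2Ar/\beta)\cdot O(L/y^2)=O(AL^3)$ to \eqref{eq:sum}. The total is $O(AL^6)=O(L^{10})$.
\end{proof}

We return to PageRank and fix the node $z$. For a subgraph $H$ of $G$ on all $n$ nodes, let $N_H(u)$ be the expected number of visits to $u$ by the walk conditioned to stop at $z$. The conditioned walk makes more than $k$ visits in total with probability at most $e^L(1-\epsilon)^k$, so
\begin{equation}\label{eq:length}
\sum_uN_H(u)=O(L/\epsilon).
\end{equation}
Let $r_u(v)$ be the probability that the unconditioned walk from $v$ never visits $u$. This does not depend on the out-edges of $u$. Call an edge $e=(u,v)$ of $H$ \emph{dominant} if $r_u(v)>r_u(v')$ for every other edge $(u,v')$ of $H$. Put $\omega_e=1$ if $e$ is dominant. Otherwise put $\omega_e=1/d$, where $d$ is the outdegree of $u$ in $H$.

\begin{lem}\label{lem:edge}
For every $H$ there are numbers $\gamma_e\ge0$, with $\sum_{e\in H}\gamma_e=O(L^{10})$, such that each edge $e=(u,v)$ of $H$ satisfies
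\[ \pn{1-\frac{\pi_H(z)}{\pi_{H-e}(z)}}_+^2\le\omega_e\,N_{H-e}(u)\,\gamma_e . \]
\end{lem}

\begin{proof}
Write $\pi=\pi_H(z)$, and let $h(x)$ be the probability that the walk in $H$ from $x$ stops at $z$. The conditioned walk is a Markov chain on $V=\{h>0\}$, with $\dagger$ meaning that it has stopped. It starts at $x$ with probability $h(x)/(n\pi)$.

Fix $u\in V$, and let $P(x)$ be the unconditioned probability of moving from $u$ to $x$, so that $P(\dagger)=\epsilon$. Then $Q(u,x)=P(x)y(x)$, where $y(x)=h(x)/h(u)$ for nodes $x$ and $y(\dagger)=\mathbf 1[u=z]/h(u)$. Put $r_u(\dagger)=1$. After a move to $x$, the unconditioned probability of stopping at $z$ without returning to $u$ is $h(u)$ times
\begin{equation}\label{eq:gauge}
y(x)\rho(x,u)=r_u(x)+y(x)-1,
\end{equation}
where both sides are $0$ if $y(x)=0$. Since $\sum_xP(x)y(x)=1$, we get $b(u)=\sum_xP(x)r_u(x)\ge\epsilon$. Let $f=1/h$ on $V$ and $f(\dagger)=1$. Then $y(x)=f(u)/f(x)$ whenever $y(x)>0$, so $Qf\le f$. Also $\E f(X_0)\le1/\pi\le e^L$. Thus Lemma~\ref{lem:escape} applies.

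Consider $e=(u,v)$, and use primes for $H-e$. If $\pi'\le\pi$, set $\gamma_e=0$. Otherwise $u\in V$. Let $\phi$ be the probability that the unconditioned walk visits $u$, which is the same in both graphs. Let $a$ be its probability of not returning to $u$ in $H-e$, and define $\kappa$ by $h'(u)/h(u)=(a+\kappa)/a$. Then
\[ \pi'-\pi=\frac{\phi h(u)\kappa}{a},\qquad q(u)=\frac{\phi h(u)}{\pi},\qquad N_{H-e}(u)=\frac{\phi h'(u)}{a\pi'}. \]
So $\kappa>0$, and
\[ \pn{1-\frac\pi{\pi'}}^2\le\frac{(\pi'-\pi)^2}{\pi\pi'}=N_{H-e}(u)\,\frac{q(u)\kappa^2}{a+\kappa}. \]
Set $\gamma_e=q(u)\kappa^2/(\omega_e(a+\kappa))$. It remains to sum these numbers.

If $d=1$, then $h'(u)=\mathbf 1[u=z]$, so $u=z$. There is at most one such edge, and it has $a=\epsilon$ and $\gamma_e\le\kappa\le\epsilon/h(z)\le1$. If $d\ge2$, then $P'\le2P$. Splitting the walk at its last visit to $u$ and using \eqref{eq:gauge},
\[ a=\sum_xP'(x)r_u(x),\qquad a+\kappa=\sum_xP'(x)y(x)\rho(x,u), \]
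and so $\kappa=\sum_xP'(x)(y(x)-1)$. By Cauchy--Schwarz,
\[ \frac{\kappa^2}{a+\kappa}\le\sum_xP'(x)\frac{(y(x)-1)_+^2}{y(x)\rho(x,u)}\le2\sum_xQ(u,x)\frac{(1-f(x)/f(u))_+^2}{\rho(x,u)}. \]
Each node has at most one dominant out-edge. By Lemma~\ref{lem:escape}, the dominant edges contribute $O(L^{10})$.

If $e$ is not dominant, another out-edge of $u$ has at least as large a value of $r_u$, so $a\ge b(u)/2$. Let $\bar y\le1/(1-\epsilon)$ be the average of $y$ over the heads of the out-edges of $u$. Then
\[ \kappa=\frac{(1-\epsilon)(\bar y-y(v))}{d-1}\le\frac2d\bigl(\epsilon+(1-\epsilon)(1-y(v))_+\bigr). \]
We use convexity of the square, the identity $N_H(u)=q(u)/b(u)$, and the inequality $(1-y)_+^2\le2(y\ln y-y+1)$. The non-dominant edges leaving $u$ contribute at most
\[ 8N_H(u)\Bigl(\epsilon+\sum_xP(x)(1-y(x))_+^2\Bigr)\le8N_H(u)\Bigl(\epsilon+2\sum_xQ(u,x)\ln\frac{f(u)}{f(x)}\Bigr). \]
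Sum over $u\in V$. The logarithms telescope along the chain to $\E\ln f(X_0)\le L$. With \eqref{eq:length}, the total is $O(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $s\in(0,1)$ and put $W=1/(s\sqrt{\epsilon(1-s)})$. For an edge $e$ of $G$, let $\pi_e^+$ and $\pi_e^-$ be the PageRank of $z$ in $G_s$ with $e$ made present and absent. Let $J_e=\ln(\pi_e^+/\pi_e^-)$. Conditioning on the arrival time of each edge shows that the expected movement is the integral over $s$ of $\sum_e\E|J_e|$. We prove that this sum is $O(L^7W)$.

\emph{Decreases.} Let $I_e=(1-\pi_e^+/\pi_e^-)_+$. Apply Lemma~\ref{lem:edge} to $H=G_s\cup\{e\}$, and write $\alpha_e=\omega_eN_{H-e}(u)$. Then $I_e^2\le\alpha_e\gamma_e$. Neither factor depends on whether $e\in G_s$, so
\[ \sum_e\E\gamma_e=\frac1s\,\E\sum_{e\in G_s}\gamma_e=O\pn{\frac{L^{10}}s},\qquad\sum_e\E\alpha_e=\frac1{1-s}\,\E\sum_uN_{G_s}(u)\,\Omega_u . \]
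Here $\Omega_u$ is the sum of $\omega_e$ over the absent edges leaving $u$.

Condition on the edges leaving other nodes, and sort the out-edges of $u$ in $G$ by decreasing $r_u$. An absent edge can be dominant only if it precedes all present ones. So $k$ or more are dominant with probability at most $(1-s)^k$. The other absent edges contribute at most $d_1/(d_s+1)$, where $d_s$ is the outdegree of $u$ in $G_s$. For $k\ge2/s$, this ratio can reach $k$ only if $d_1\ge k$ and $d_s\le sd_1/2$. That has probability at most $e^{-sk/8}$. Hence $\E\max_u\Omega_u=O(L/s)$, and \eqref{eq:length} gives $\sum_e\E\alpha_e=O(L^2/(\epsilon s(1-s)))$. By Cauchy--Schwarz,
\begin{equation}\label{eq:down}
\sum_e\E I_e=O(L^6W).
\end{equation}

\emph{Net change.} Implement each step of the walk by inspecting the current node's out-edges in $G$, in a fresh random order, until a present one is found or none is left. Write $\pi_e^\pm=\nu_e+\mu_e^\pm$, where $\nu_e$ is the probability of stopping at $z$ without inspecting $e$. It is the same in both graphs.

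Let $F=\ln\pi(z)+L+1\in[1,L+1]$ and $\psi=F/\pi(z)$. Then $\psi$ is a decreasing function of $\pi(z)$, and
\[ J_e=F_e^+-F_e^-=\nu_e(\psi_e^+-\psi_e^-)+(\mu_e^+\psi_e^+-\mu_e^-\psi_e^-). \]
The first term is positive only if $\pi_e^+<\pi_e^-$. It is then at most $\pi_e^+(\psi_e^+-\psi_e^-)\le(L+1)I_e$.

Let $\chi_e=1/s$ if $e\in G_s$, and $\chi_e=-1/(1-s)$ otherwise. The second term has expectation $\E[\chi_e\mu_e\psi]$, evaluated in $G_s$. Let $T$ be the number of distinct edges that the walk inspects, and let $\Sigma$ be the sum of $\chi_e$ over them. The second terms therefore have total expectation
\[ \E\bigl[\psi\,\mathbf 1[\text{stop at }z]\,\Sigma\bigr]=\E F\cdot\tilde\E\Sigma . \]
Here $\tilde\E$ refers to the joint law of graph and walk, reweighted by the density $\psi\mathbf 1[\text{stop at }z]/\E F\le e^{2L}$.

Under the original law, each newly inspected edge is present with probability $s$, independently of the past. If it is present, the walk stops at its head with probability $\epsilon$. So $\Pr[T>k]\le(1-\epsilon s)^k$, and $\tilde\E T=O(L/(\epsilon s))$. Take $\lambda=1/W\le s$. We have $\E\chi_e=0$ and $\E\chi_e^2=1/(s(1-s))$, and $e^x\le1+x+x^2$ for $x\le1$. Optional stopping gives
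\[ \E\exp\pn{\lambda\Sigma-\frac{\lambda^2T}{s(1-s)}}\le1 . \]
Under $\tilde\E$ the same expression has mean at most $e^{2L}$. By Jensen's inequality,
\[ \tilde\E\Sigma\le\frac{2L}\lambda+\frac{\lambda\,\tilde\E T}{s(1-s)}=O(LW). \]
Together with \eqref{eq:down}, this shows that $\sum_e\E J_e\le O(L^7W)$.

Finally, $|J_e|\le L$, and $x\le(1+x)(1-e^{-x})$ for $x\ge0$. So $|J_e|\le J_e+2(L+1)I_e$, which proves the first statement. For the second, use the first on $[\frac1{2m},1]$. Before time $\frac1{2m}$, the expected number of arrivals is $\frac12$, and each causes movement at most $L$.
\end{proof}

Theorem~\ref{thm:upper} says how long a computed PageRank vector stays useful. To turn it into an algorithm, we use one published result. The solver of \cite{lu}, with the reductions of \cite{stat}, computes the PageRank vector of a directed graph to additive error $\xi$, with high probability, in $(n+m)\log^{O(1)}(3nm/(\epsilon\xi))$ arithmetic operations. We measure running time in the same way.

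\begin{thm}\label{thm:alg}
Let $0<\delta<1$, and let the edges of any graph arrive at independent uniform times in $[0,1]$.
\begin{enumerate}
\item[(a)] With no bound on its computation, an online algorithm can keep all estimates within a factor $e^{\delta}$ at all times, using $O(nL^8/(\delta\sqrt\epsilon))$ expected writes to its array.
\item[(b)] Given $m$ and access to the time $s$, there is a $\delta$-accurate algorithm with total running time
\[ \tilde O\pn{\frac{n+m}{\delta\sqrt\epsilon}}. \]
\end{enumerate}
\end{thm}
For $\delta=\frac1{100}$, both bounds match Theorem~\ref{thm:lower} on its graphs, up to logarithmic factors.

\begin{proof}
For (a), reset an entry to its exact value whenever its logarithmic error exceeds $\delta$. Each reset uses up more than $\delta$ of that node's movement, so Theorem~\ref{thm:upper} gives the bound.

For (b), report the uniform vector $\pi_0$ until time $s_0=\delta/(2mL)$. The expected movement of a node before $s_0$ is at most $\delta/2$. Cut $[s_0,1]$ into $\tilde O(1/(\delta\sqrt\epsilon))$ intervals, on each of which the bound of Theorem~\ref{thm:upper} is at most $\delta/2$. At the start of each interval, run the solver with $\xi=\delta\epsilon/(8n)$. Repeat it and take entrywise medians, so that the failure probability is at most $\delta/(4L)$. Clip the entries to $[\epsilon/n,1]$, and report them throughout the interval.

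The logarithmic error at the start of an interval is at most $\delta/4$ on success and at most $L$ on failure. So its expectation is at most $\delta/2$. Movement during the interval adds at most $\delta/2$ in expectation.
\end{proof}

\section{Acknowledgments}
Several ideas above are borrowed. The row of source nodes in Theorem~\ref{thm:lower} comes from \cite{lofgren}, and the two alternating hubs come from \cite{jlmos}. Averaging over the edges already present is the argument of \cite{bcg}. The bound for non-dominant edges is an entropy estimate of the kind used in \cite{bdky}, applied to Doob's conditioned chain. The bound on the net change adapts the inequality of O'Donnell and Servedio for decision trees \cite{os}.

\end{document}
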